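# Flatless Mixtures, Hidden Convexity and the Spherical Obstruction to the Minimax Equality

Claude

*Autonomous unpublished manuscript*

Consider a family of lower semi-continuous functions on a compact Hausdorff space, and suppose that no finite convex combination of them has a non-global local minimum. We prove that exactly one of two things happens. Either the family is convexlike in the sense of Fan, or, on some set of iterated best replies, it generates precisely the affine functions on a nonconvex compact subset of $\mathbf R^k$, $k\ge2$, which contains the boundary of its convex hull. In the first case, if the functions are continuous and no point is dominated by another, any two points are joined by a path along which all the functions are convex. When the second case is excluded, we obtain a minimax theorem with no assumption on intersections of level sets. For affinely independent payoffs, we also bound the number of atoms needed in a mixed strategy by the number of local minimum values. Compactness of the space can be replaced by compactness of suitable level sets.

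## 1. INTRODUCTION

A long line of research asks how much convexity is needed for the equality

$$\sup_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\sup_{x\in X}f(x,y).\tag{1}$$

Fan [6] removed the linear structure but kept a convexity inequality. The topological theorems of Terkelsen [16], König [7] and others use instead the connectedness of intersections of level sets; see the survey [13].

Stefanescu [14] proposed a third kind of assumption, the *flatless* property. It forbids non-global local minima, at a given level, for mixtures of two functions $f(x,\cdot)$. His examples show that it can hold when the convexlike property fails, and conversely when his connectedness property fails. His minimax theorem, however, needs it on every finite intersection of level sets.

This leaves a basic question. Suppose only that, against every finitely supported mixed strategy, each locally optimal reply in $Y$ is optimal. Is this a new reason for the minimax equality, or is it convexity in another form? The same question arises in estimation, where $x$ is an observation, $y$ is a parameter, and the assumption says that no sample produces a spurious local minimum.

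We answer it under semi-continuity and compactness assumptions. *Such a family is convexlike, unless it contains a sphere on which the game is bilinear and finite-dimensional* (Theorem 3.1). We call this obstruction a spherical cell. Thus the only obstruction comes from a vector space, although none occurs in the hypotheses. It is absent, for instance, if no four of the functions $f(\cdot,y)$ form a parallelogram.

In the absence of spherical cells we obtain a minimax theorem that assumes nothing about intersections of level sets (Theorem 3.2). For continuous payoffs without dominated strategies, we recover actual convexity along paths, simultaneously for all $x$ (Theorem 3.3). Theorem 3.4 treats mixtures with several local minima, and Theorem 3.5 treats smooth payoffs.

The closest earlier results assume more about the parameter or about the minimizers. Ricceri [9] needs only single level sets to be connected when one strategy space is a real interval. For a general convex parameter set he uses uniqueness of global minima [10]. Chandrasekaran, Duff, Rodriguez and Shu [4] derive hidden convexity, for finitely many functions, from a continuous selection of optimizers. For one function, the local–global property was related to arcs by Avriel and Zang [1], and Boumal, Criscitiello and Rebjock [3] showed that a smooth Polyak–Łojasiewicz function on a contractible manifold is geodesically convex in some metric. Here the family may be infinite, and neither uniqueness nor a selection is assumed.

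Our method is indebted to the theory of tight sets. Top-sets, and the fact that they inherit Banchoff's two-piece property [2], belong to that theory; see Kuiper [8]. For the affine functions on a compact subset of $\mathbf R^k$, spherical cells are a version of Kuiper's top-cycles. The main new step is Theorem 4.1, which extracts this finite-dimensional linear situation from a family that need not have finite rank or be closed under change of sign.

## 2. FLATLESS MIXTURES, CELLS AND RELATED PROPERTIES

Throughout, $X$ is a nonempty set, $Y$ is a nonempty Hausdorff space, and $f\colon X\times Y\to\mathbf R$ is lower semi-continuous (l.s.c.) in $y$.

A *mixture* is a finite convex combination of the functions $f(x,\cdot)$. We put

$$\mathcal C=\{sg+c\mid g\text{ a mixture},\ s\ge0,\ c\in\mathbf R\}.$$

A *lottery* is a finitely supported probability measure $\mu$ on $Y$, and $\mu(g)$ is the expectation of $g$. Points of $Y$ are regarded as lotteries.

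A function is *inf-compact* if all its sublevel sets are compact. Most results use the following condition.

**(C)** Each $f(x,\cdot)$ is bounded below, and some $q\in\mathcal C$ is inf-compact.

It holds automatically if $Y$ is compact.

**Definition 1.** A lottery $\nu$ *dominates* $\mu$ if $\nu(f(x,\cdot))\le\mu(f(x,\cdot))$ for all $x$. The function $f$ is *convexlike* if every lottery with two atoms is dominated by a point.

This is Fan's property. By induction, it implies that every lottery is dominated by a point.

**Definition 2** (after [14]). An l.s.c. function $g$ is *$\alpha$-flatless* if $\{g<\alpha\}$ is empty or has closure $\{g\le\alpha\}$. It is *flatless* if this holds for every $\alpha$.

Equivalently, $g$ is $\alpha$-flatless when it has no non-global local minimum of value $\alpha$.

**Definition 3.** The *top-sets* form the smallest class of nonempty closed subsets of $Y$ that contains $Y$ and is stable under the following operations, whenever their result is nonempty:

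(A) passing from $M$ to the set of minimizers on $M$ of some $g\in\mathcal C$;

(B) taking the intersection of a chain.

Thus top-sets are sets of iterated best replies.

**Definition 4.** A *cell* is a compact top-set $M$ such that the set of restrictions $\mathcal C|_M$ is a finite-dimensional vector space. Choose a basis $1,u_1,\dots,u_k$ of this space and put

$$u=(u_1,\dots,u_k),\qquad K=u(M),\qquad B=\operatorname{conv}K.$$

The number $k$ is the *rank* of the cell. The cell is *hollow* if $\partial B\subseteq K\ne B$. It is *spherical* if it is hollow and $k\ge2$.

Both $u_i$ and $-u_i$ are l.s.c., so $u$ is continuous. Hence $K$ is compact, and $B$ is a convex body with nonempty interior in $\mathbf R^k$. A change of basis changes them by an affine isomorphism. On a cell,

$$f(x,y)=c(x)+\langle e(x),u(y)\rangle\qquad(x\in X,\ y\in M)\tag{2}$$

for suitable $c(x)\in\mathbf R$ and $e(x)\in\mathbf R^k$. Define the affine map $\Lambda\colon\mathbf R^k\to\mathbf R^X$ by $\Lambda(z)(x)=c(x)+\langle e(x),z\rangle$. Since each $u_i$ belongs to $\mathcal C|_M$, the vectors $e(x)$ span $\mathbf R^k$. Therefore $\Lambda$ is injective.

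**Example 1.** Let $X$ be the unit ball and $Y$ the unit sphere of $\mathbf R^k$, and let $f(x,y)=\langle x,y\rangle$. In this standard example the two sides of (1) are $0$ and $1$, and $Y$ is a hollow cell of rank $k$. For $k=1$ the game is matching pennies, and there are non-global local minima. For $k\ge2$ all mixtures are flatless.

The loss $f(x,y)=-\langle x,y\rangle^2$ of principal component analysis also has flatless mixtures. For this loss every great circle is a spherical cell of rank $2$.

Spherical cells can often be excluded without finding any top-set.

**Proposition 2.1.** *There is no spherical cell in either of the following cases.*

(a) *The set $\{f(\cdot,y)\mid y\in Y\}\subseteq\mathbf R^X$ does not contain the four vertices of a nondegenerate parallelogram. This holds, in particular, if it is affinely independent.*

(b) *$X=A\times L$ and $f((a,b),y)=\ell(\varphi(a,y),b)$, where each $\varphi(a,\cdot)$ is continuous with values in a set $I\subseteq\mathbf R$, and the map $s\mapsto\ell(s,\cdot)$ from $I$ to $\mathbf R^L$ is injective and has no nondegenerate segment in its image.*

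*Proof.* Suppose that $M$ is a spherical cell.

(a) Cut $B$ by a two-dimensional plane through an interior point. The resulting planar convex body has its boundary in $K$. Choose a direction parallel to none of the at most countably many maximal segments of this boundary. The length of the chords in this direction varies continuously, vanishes at the two extreme positions, and is positive between them. So two distinct parallel chords have the same positive length. Their endpoints form a parallelogram in $K$, whose image under $\Lambda$ contradicts the assumption.

(b) Fix $a$, and let $\Lambda_a(z)=\Lambda(z)(a,\cdot)$. Then $\Lambda_a(u(y))=\ell(\varphi(a,y),\cdot)$ on $M$.

If $\Lambda_a$ were injective, $u(y)\mapsto\varphi(a,y)$ would be a well-defined injection of $K$ into $\mathbf R$. It would be continuous, since $u\colon M\to K$ is a quotient map. This is impossible because $K$ contains a simple closed curve.

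Hence every fibre of $\Lambda_a$ through a point of $B$ contains a line through that point, and so meets $\partial B$. The convex set $\Lambda_a(B)=\Lambda_a(\partial B)$ contains no segment, so $\Lambda_a$ is constant. As $a$ was arbitrary, $\Lambda$ is constant, a contradiction. ∎

## 3. THE CONVEXITY AND MINIMAX THEOREMS

The central result says that Example 1 displays the only obstruction.

**Theorem 3.1.** *Assume* (C), *and let every mixture be flatless. Then either $f$ is convexlike or $f$ has a spherical cell, and not both.*

For the minimax equality, only low levels matter. Write $Y_\alpha(x)=\{y\mid f(x,y)\le\alpha\}$. Let $v_*$ and $v^*$ be the left and right sides of (1), and put

$$w=\sup\Big\{\inf_Y g\ \Big|\ g\text{ a mixture}\Big\}.$$

Clearly $v_*\le w\le v^*$.

**Theorem 3.2.** *Suppose that, for some real $\beta>w$, the sets $Y_\beta(x)$ are compact and every mixture is $\alpha$-flatless for all $\alpha<\beta$. If $f$ has no spherical cell, then*

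$$\min_{y\in Y}\sup_{x\in X}f(x,y)=w.$$

The next corollary uses the compactness assumption of [14, Theorem 3.3].

**Corollary 1.** *Suppose that, for every $\alpha<v^*$, the sets $Y_\alpha(x)$ are compact and every mixture is $\alpha$-flatless. If $f$ has no spherical cell, then* (1) *holds if and only if $v_*=w$.*

*Proof.* If $w<v^*$, Theorem 3.2 with $\beta\in(w,v^*)$ gives a contradiction. So $w=v^*$. ∎

The condition $v_*=w$ is the weakly concavelike property of [14], extended to all finite mixtures; compare [12, 15]. It holds whenever $f$ is concavelike in $x$.

**Corollary 2.** *Let $X$ and $Y$ be compact Hausdorff spaces, and let $f$ also be upper semi-continuous in $x$. Suppose that, for each player, every locally optimal reply to a finitely supported mixed strategy is optimal. If neither $f$ nor $(y,x)\mapsto-f(x,y)$ has a spherical cell, then $f$ has a saddle point.*

*Proof.* Theorem 3.1, applied to $(y,x)\mapsto -f(x,y)$, shows that $f$ is concavelike in $x$. Corollary 1 gives (1). Both outer extrema are attained by semi-continuity. ∎

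Compared with [14, Theorem 3.3], Corollary 1 drops every condition on intersections of level sets, but it tests all finite mixtures and excludes spherical cells. Example 1 shows that this exclusion is needed. The next two examples concern the other changes.

**Example 2.** Let $Y$ be the unit circle and $X=\{1,2,3\}$, with payoffs $y_1$, $y_2$ and $1$. All mixtures are flatless and all cells are singletons, so Corollary 1 applies. Take $\alpha=1/\sqrt2<v^*=1$. The set $Y_\alpha(1)\cap Y_\alpha(2)$ is disconnected, and $f(2,\cdot)$ is not $\alpha$-flatless on $Y_\alpha(1)$. Both failures occur at the point $(\alpha,\alpha)$.

**Example 3.** No fixed number of terms in the mixtures is sufficient. Given $d\ge1$, let $X$ be the unit ball and $Y$ the unit sphere of $\mathbf R^{d+1}$, and put

$$f(x,y)=\exp\langle x,y\rangle-2|x|^2.$$

The functions $f(\cdot,y)$ are affinely independent, so there is no spherical cell. Moreover, $f$ is concave in $x$, and

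$$v_*=w=1<\max_{0\le s\le1}(e^s-2s^2)=v^*.$$

A mixture of at most $d$ functions is a convex function of the orthogonal projection of $y$ onto a $d$-dimensional subspace. Each of the two corresponding closed hemispheres projects homeomorphically onto the unit ball of that subspace. Hence all these mixtures are flatless.

We next strengthen the convexlike property to convexity along paths.

**Theorem 3.3.** *Assume* (C). *Suppose that each $f(x,\cdot)$ is continuous and that no point of $Y$ is dominated by a different point. The following are equivalent.*

(i) *Every mixture is flatless, and $f$ has no spherical cell.*

(ii) *$f$ is convexlike.*

(iii) *Any two points of $Y$ are joined by a continuous path $\gamma\colon[0,1]\to Y$ such that $t\mapsto f(x,\gamma(t))$ is convex for every $x\in X$.*

When non-global local minima do occur, their number limits the randomization that the minimizing player can need.

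**Theorem 3.4.** *Assume* (C), *and let $N\ge1$. Suppose that each mixture takes at most $N$ distinct values at its local minima. Suppose also that, for every cell, the connected components of $K$ are convex; this holds if the set $\{f(\cdot,y)\mid y\in Y\}$ is affinely independent. Then every lottery is dominated by one with at most $N$ atoms.*

**Example 4.** The bound is attained by the $N\times N$ identity matrix, for which the uniform lottery is dominated only by itself.

The assumption on cells is needed for every $N$. Let $Y$ be the circle, let $X$ consist of the real trigonometric polynomials of degree at most $N$, and put $f(x,y)=x(y)$. Each mixture has at most $N$ local minimum values. The uniform lottery on $N+1$ equally spaced points assigns to each $x$ its mean value. Since $X=-X$, so does any lottery dominating it. No lottery with atoms $\theta_1,\dots,\theta_N$ does this for $x(y)=\prod_l(1-\cos(y-\theta_l))$.

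On a manifold, mixtures of bounded size suffice, and saddle points of mixtures are excluded as well.

**Theorem 3.5.** *Let $Y$ be a smooth manifold without boundary, of dimension $d\ge1$. Assume* (C), *that each $f(x,\cdot)$ is of class $C^2$, and that no point is dominated by a different point. Assume that along each nonzero tangent vector some $f(x,\cdot)$ has positive derivative.*

*If $f$ has no spherical cell and every mixture of at most $(d+1)(d+2)/2$ functions is flatless, then* (i)–(iii) *of Theorem 3.3 hold, and every critical point of every mixture is a global minimum. In particular, $Y$ is not compact.*

By Example 3, the number $(d+1)(d+2)/2$ cannot be replaced by $d$. We do not determine the best number.

*Remark 1.* In Theorems 3.1, 3.3 and 3.4 it is enough to test mixtures with rational weights, that is, finite samples with repetitions allowed.

Two applications to estimation follow. The first is a relative of the Motzkin–Bunt theorem on unique nearest points. For related results on non-global minima of squared losses, see [5].

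**Corollary 3.** *Let $Y\subseteq\mathbf R^A$ be closed in the product topology, and suppose that $A$ is finite or $Y$ is compact. Then $Y$ is convex if and only if no finite sum $\sum_i(y(a_i)-b_i)^2$, with $a_i\in A$ and $b_i\in\mathbf R$, has a non-global local minimum on $Y$.*

*Proof.* A convex $Y$ clearly has this property. Conversely, Proposition 2.1(b), Theorem 3.1 and Remark 1 show that the squared loss is convexlike. Given $y_0,y_1\in Y$ and $t\in[0,1]$, some $y\in Y$ therefore satisfies

$$(y(a)-b)^2\le(1-t)(y_0(a)-b)^2+t(y_1(a)-b)^2$$

for all $a$ and $b$. The terms in $b^2$ cancel, so the coefficients of $b$ must agree. Thus $y=(1-t)y_0+ty_1$. ∎

**Corollary 4.** *Let $p_y$, $y\in Y$, be strictly positive densities of distinct probability distributions on $X$, with respect to one measure. Suppose that $p_y(x)$ is continuous in $y$, that $f(x,y)=-\log p_y(x)$ satisfies* (C), *and that no finite sample has a likelihood with a non-global local maximum. Then at least one of the following holds.*

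(a) *Any two parameters are joined by a continuous path along which every likelihood is log-concave.*

(b) *The model contains a curved exponential family whose natural parameter runs over the whole boundary of a convex body in $\mathbf R^k$, for some $k\ge2$.*

*Proof.* No density dominates another, since all integrate to one. If there is no spherical cell, Theorem 3.3 and Remark 1 give (a). Otherwise (2) gives (b). ∎

The von Mises–Fisher distributions with fixed positive concentration illustrate (b).

Section 5 contains the proofs of Theorems 3.1–3.5 and of Remark 1.

## 4. A THEOREM OF THE ALTERNATIVE FOR CELLS

Condition (C) is assumed in this section, with $q\ge0$. No assumption is made about local minima.

**Theorem 4.1.** *For every lottery $\mu$ and all $g_1,\dots,g_n\in\mathcal C$, there are a cell $M$ and a lottery $\nu$ on $M$ such that $\nu(g_j)\le\mu(g_j)$ for all $j$.*

**Theorem 4.2.** *Either $f$ is convexlike or $f$ has a hollow cell, and not both.*

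The third theorem uses a stable form of local minimum. An l.s.c. function $p$ has *$r$ wells* on a closed set $M$, at level $\tau$, if $\{y\in M\mid p(y)\le\tau\}$ is the union of $r$ disjoint nonempty compact sets on which the minima of $p$ are pairwise distinct and less than $\tau$.

A minimizer of $p$ in one well also minimizes $p$ on the complement in $M$ of the other wells, which is relatively open. So $p$ has $r$ local minima on $M$ with distinct values.

**Theorem 4.3.** *If the set $K$ of some cell has at least $r\ge2$ connected components, then some inf-compact member of $\mathcal C$ has $r$ wells on $Y$.*

Two lemmas are needed.

**Lemma 1.** *Let $(\mu_\kappa)$ be a net of lotteries with at most $N$ atoms, such that $\mu_\kappa(q)$ is bounded. There are a subnet and a lottery $\mu$ with at most $N$ atoms such that, along the subnet,*

$$\mu(g)\le\liminf\mu_\kappa(g)\qquad\text{for all }g\in\mathcal C.$$

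*Every closed set that eventually carries $\mu_\kappa$ also carries $\mu$.*

*Proof.* Write $\mu_\kappa=\sum_{l=1}^Nt_{\kappa l}\delta_{y_{\kappa l}}$, with all $y_{\kappa l}$ in the support of $\mu_\kappa$. Pass to a subnet on which $t_{\kappa l}\to t_l$ for every $l$. If $t_l>0$, then $q(y_{\kappa l})$ is eventually bounded, so we may also assume that $y_{\kappa l}\to y_l$. Put $\mu=\sum_{t_l>0}t_l\delta_{y_l}$.

To check the inequality, add a constant to make $g\ge0$, discard the terms with $t_l=0$, and use lower semi-continuity. The last assertion follows from $y_{\kappa l}\to y_l$. ∎

**Lemma 2.** *Let $p$ be l.s.c. on $Y$ and have $r$ wells on a closed set $M'$ at level $\tau$. Let $M_\kappa\supseteq M'$ be closed sets, and let $p_\kappa$ be l.s.c. functions with $p_\kappa\ge p$ on $M_\kappa$ and $p_\kappa=p$ on $M'$. Suppose that the sets*

$$S_\kappa=\{y\in M_\kappa\mid p_\kappa(y)\le\tau\}$$

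*are compact, form a chain, and have their intersection in $M'$. Then there is $\kappa_0$ such that $p_\kappa$ has $r$ wells on $M_\kappa$ at level $\tau$ whenever $S_\kappa\subseteq S_{\kappa_0}$.*

*Proof.* Let $A_1,\dots,A_r$ be the wells of $p$, and let $m_i=\min_{A_i}p$. Choose $\delta>0$ smaller than all the distances between the $m_i$. Since $Y$ is Hausdorff and $p$ is l.s.c., there are disjoint open sets $U_i\supseteq A_i$ with $p>m_i-\delta$ on $U_i$.

The intersection of the $S_\kappa$ is $\bigcup_iA_i$. By compactness, some $S_{\kappa_0}$ lies in $\bigcup_iU_i$. If $S_\kappa\subseteq S_{\kappa_0}$, the sets $S_\kappa\cap U_i$ partition $S_\kappa$ into compact sets. The minimum of $p_\kappa$ on the $i$th of them lies in $(m_i-\delta,m_i]$. ∎

*Proof of Theorem 4.1.* Enlarge the list so that $g_1=q$. Put $h_j=g_j-\mu(g_j)$ and $h=(h_1,\dots,h_n)$. Call a lottery $\nu$ *admissible* if $\nu(h_j)\le0$ for all $j$. There are four steps.

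1\. *Some top-set $M$ is minimal among those carrying an admissible lottery.*

The set $Y$ carries $\mu$. Consider a chain of such top-sets, directed by reverse inclusion. By Carathéodory's theorem, each member carries an admissible lottery with at most $n+1$ atoms. Lemma 1 gives an admissible lottery on the intersection, which is therefore a top-set. Zorn's lemma now applies.

Minimality has the following consequence:

$$\begin{gathered}\text{if }g\in\mathcal C\text{ and an admissible }\nu\text{ on }M\text{ satisfies }\nu(g)\le\inf_Mg,\\ \text{then }g\text{ is constant on }M.\end{gathered}\tag{3}$$

Indeed, the minimizers of $g$ on $M$ then form a top-set that carries $\nu$.

2\. *The relative interior of $E=\operatorname{conv}h(M)$ meets the orthant $P=\{z\in\mathbf R^n\mid z\le0\}$.*

We use [11, Theorem 20.2]: if a nonempty polyhedron misses the relative interior of a nonempty convex set, then some hyperplane separates them and does not contain the convex set.

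Suppose that the claim fails. Since $P$ is a cone and meets $E$, such a hyperplane passes through the origin. We obtain $\lambda\ge0$ such that $\langle\lambda,h\rangle$ is nonnegative, but not identically zero, on $M$. An admissible lottery on $M$ gives this function expectation $0$. By (3) the function vanishes on $M$, a contradiction.

3\. *For every $g\in\mathcal C$ there is $\lambda\ge0$ such that $g+\langle\lambda,h\rangle$ is constant on $M$.*

Let $m$ be the infimum of $\nu(g)$ over the admissible lotteries on $M$. By Carathéodory's theorem we may restrict to lotteries with at most $n+2$ atoms. So, by Lemma 1, the infimum is attained at some $\nu$.

The function

$$\phi(z)=\inf\{\rho(g)\mid\rho\text{ a lottery on }M,\ \rho(h)=z\}$$

is finite and convex on $E$, and its infimum on $E\cap P$ is $m$. A convex program with finite value and affine constraints has a Kuhn–Tucker vector if it has a feasible point in the relative interior of its domain [11, Theorem 28.2]. By Step 2, there is thus $\lambda\ge0$ with $\phi(z)+\langle\lambda,z\rangle\ge m$ on $E$. Consequently,

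$$g+\langle\lambda,h\rangle\ge m\ \text{ on }M,\qquad\nu\big(g+\langle\lambda,h\rangle\big)\le m.$$

Now apply (3).

4\. *$M$ is a cell.*

By Step 3, for each $g\in\mathcal C$ there are $\lambda\ge0$ and $m$ with $-g=\langle\lambda,h\rangle-m$ on $M$. So the convex cone $\mathcal C|_M$ is closed under change of sign, and it is spanned by $1,h_1,\dots,h_n$. In particular, $-q$ is bounded below on $M$. The closed set $M$ therefore lies in a sublevel set of $q$ and is compact. ∎

*Proof of Theorem 4.2.* Suppose first that $f$ is convexlike. We claim that its restriction to each top-set is convexlike. Operation (A) preserves this property, because a point of $M$ dominating a lottery on the minimizers of $g$ is itself a minimizer. For (B), fix a lottery on the intersection of the chain. The points dominating it in the members of the chain form a chain of nonempty compact sets, and these have a common point.

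On a cell, $\pm u_i\in\mathcal C|_M$. Hence a point $y\in M$ dominating a lottery $\nu$ on $M$ satisfies $u(y)=\nu(u)$. Thus $K=B$, and no cell is hollow.

Now suppose that some lottery $\mu$ is dominated by no point. The closed sets $\{g\le\mu(g)\}$, $g\in\mathcal C$, have empty intersection, and one of them is compact. So there are $g_1,\dots,g_n\in\mathcal C$ such that no $y$ satisfies $g_j(y)\le\mu(g_j)$ for all $j$.

Take $M$ and $\nu$ from Theorem 4.1. If $K$ were convex, some $y\in M$ would satisfy $u(y)=\nu(u)$. Then $g_j(y)=\nu(g_j)\le\mu(g_j)$ for all $j$, which is impossible. Hence there are cells with nonconvex $K$. Choose one of least rank $k$, and call it $M$ again.

Let $z\in\partial B$, and let $\ell$ be a nonconstant affine function attaining its minimum over $B$ at $z$. The minimizers of $\ell\circ u$ on $M$ form a cell $M'$ of rank less than $k$. Its coordinate set is affinely isomorphic to $u(M')$, so $u(M')$ is convex. Write $z$ as a convex combination, with positive weights, of points of $K$. All these points minimize $\ell$, and so belong to $u(M')$. Therefore $z\in u(M')\subseteq K$, and $M$ is hollow. ∎

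*Proof of Theorem 4.3.* Let $M$ be the given cell. By repeatedly splitting a disconnected piece, partition $K$ into nonempty compact sets $K_1,\dots,K_r$. Consider the concave functions

$$\sigma_i(\xi)=\min_{z\in K_i}\langle\xi,z\rangle .$$

Suppose that $\sigma_i=\sigma_j$ on a nonempty open set, with $i\ne j$. Choose a point of differentiability in that set. Every minimizer in $K_i$ or $K_j$ is a supergradient there, and so equals the common gradient. This contradicts $K_i\cap K_j=\emptyset$. The closed sets $\{\sigma_i=\sigma_j\}$ are thus nowhere dense, and we may choose $\xi$ with $\sigma_1(\xi),\dots,\sigma_r(\xi)$ distinct.

Since $\mathcal C|_M$ is a vector space, some $p_0\in\mathcal C$ equals $\langle\xi,u\rangle-q$ on $M$. The function $p_0+q$ is inf-compact and has $r$ wells on $M$ at any level above its maximum on $M$.

Let $\mathcal W$ be the class of nonempty closed sets on which no inf-compact member of $\mathcal C$ has $r$ wells. We show that $\mathcal W$ is stable under (A) and (B).

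For (A), let $g\in\mathcal C$ attain its minimum $m$ on $F\in\mathcal W$, with set of minimizers $M'$. If an inf-compact $p\in\mathcal C$ had $r$ wells on $M'$, we could apply Lemma 2 with

$$M_\kappa=F,\qquad p_\kappa=p+\kappa(g-m),\qquad\kappa=1,2,\dots$$

These functions are inf-compact members of $\mathcal C$, so this would contradict $F\in\mathcal W$. For (B), apply Lemma 2 to the members $M_\kappa$ of the chain, with $p_\kappa=p$.

If $Y$ belonged to $\mathcal W$, every top-set would therefore belong to $\mathcal W$. But $M$ does not. ∎

*Remark 2.* Suppose that $p$ has $r$ wells on $Y$ at level $\tau$, and choose a minimizer in each. Let $p'\ge p$ be l.s.c. If $p'-p$ is small enough at these $r$ points, then $p'$ also has $r$ wells at level $\tau$, namely the intersections of the old wells with $\{p'\le\tau\}$.

## 5. PROOFS OF THE MAIN THEOREMS

A member of $\mathcal C$ with at least two wells is nonconstant, so it is a positive multiple of a mixture plus a constant. Add constants to make the functions in this mixture nonnegative, and raise their coefficients slightly to rational values. By Remark 2 the wells survive. Theorem 4.3 therefore always supplies a mixture with rational weights. This accounts for Remark 1 in the proofs below.

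*Proof of Theorem 3.1.* For a hollow cell of rank $1$, the set $K$ is disconnected. Theorem 4.3 would then give a mixture with a non-global local minimum. Hence every hollow cell is spherical, and Theorem 4.2 applies. ∎

*Proof of Theorem 3.2.* Each $f(x,\cdot)$ is bounded below, because it is l.s.c. and $Y_\beta(x)$ is compact. Since $v^*\ge w$, it suffices to show that the compact sets $Y_w(x)$ have a common point. Suppose that they do not. Then

$$Y_w(x_1)\cap\dots\cap Y_w(x_n)=\emptyset\tag{4}$$

for some $x_1,\dots,x_n$. Put $h_j=f(x_j,\cdot)$ and $Z=\bigcup_jY_\beta(x_j)$.

*Step 1. There is a compact top-set on which $f$ is not convexlike.*

For a probability vector $\lambda$, let $\omega(\lambda)=\inf_Y\langle\lambda,h\rangle$. We have $\omega(\lambda)\le w<\beta$ and $\{\langle\lambda,h\rangle\le\beta\}\subseteq Z$. So the infimum is attained, and only in the compact set $Z$. The function $\omega$ is upper semi-continuous, and attains its maximum $w'\le w$ at some $\lambda^0$. Put $g_0=\langle\lambda^0,h\rangle$. Its set of minimizers $M_0$ is a compact top-set.

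The set

$$\{\nu(h)\mid\nu\text{ a lottery on }Z\}+\mathbf R^n_+$$

is convex. It is closed by Carathéodory's theorem and Lemma 1, applied on $Z$. It contains $(w',\dots,w')$, since otherwise strict separation would give a probability vector with $\omega(\lambda)>w'$.

Thus some lottery $\mu$ satisfies $\mu(h_j)\le w'$ for all $j$. As $\mu(g_0)\le w'=\min g_0$, it is carried by $M_0$. By (4), no point dominates it.

*Step 2. Some mixture has a non-global local minimum below $\beta$.*

The restriction of $f$ to $X\times M_0$ satisfies (C), and its cells are cells of $f$. By Theorem 4.2 it has a hollow cell, which must have rank $1$. By Theorem 4.3, some $p\in\mathcal C$ has two wells on $M_0$, at a level $\tau$.

Put $p_\kappa=p+\kappa(g_0-w')$. For large integers $\kappa$,

$$\{p_\kappa\le\tau\}\subseteq\Big\{g_0\le w'+\frac{\tau-\inf_Yp}{\kappa}\Big\}\subseteq Z,$$

so these sublevel sets are compact. By Lemma 2, $p_\kappa$ has two wells on $Y$ at level $\tau$ for all large $\kappa$.

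Write $p=sg+c$, with $g$ a mixture. The mixture $(sg+\kappa g_0)/(s+\kappa)$ then has a non-global local minimum of value at most

$$\frac{\tau-c+\kappa w'}{s+\kappa}.$$

This bound tends to $w'<\beta$, contrary to the assumption. ∎

*Proof of Theorem 3.3.* Theorem 3.1 gives (i) ⇒ (ii).

Assume (iii). Then (ii) holds, so there is no spherical cell by Theorem 4.2. If $g$ is a mixture and $g(y')<g(y)$, a path as in (iii) from $y$ to $y'$ shows that $y$ is not a local minimum. Thus (iii) ⇒ (i).

Now assume (ii), and fix $y_0,y_1\in Y$. Let $Z$ be the compact set $\{q\le\max(q(y_0),q(y_1))+1\}$.

*Step 1. Approximately convex discrete paths.*

Fix a finite list $h=(h_1,\dots,h_n)$ in $\mathcal C$ with $h_1=q$, and an integer $m\ge2$. Put $\delta=m^{-3}$ and $\mathbf 1=(1,\dots,1)$. The set $D=h(Y)+\mathbf R^n_+$ is closed and bounded below by (C), and convex by (ii).

Choose $\varepsilon>0$ with $\varepsilon\log n\le\delta$. For $z\in D$, let $R(z)$ minimize

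$$\Phi_z(v)=\sum_{j=1}^n\exp\frac{v_j-z_j}{\varepsilon}$$

over $v\in D$. This function has compact sublevel sets in $D$ and is strictly convex, so $R(z)$ exists and is unique. It is strictly increasing in each coordinate, so $R(z)\in h(Y)$. From $\Phi_z(R(z))\le\Phi_z(z)=n$ we get

$$R(z)\le z+\delta\mathbf 1.\tag{5}$$

The map $R$ is locally bounded and has a closed graph, so it is continuous.

For $0\le i\le m$ put

$$c_i=\Big(1-\frac im\Big)h(y_0)+\frac im\,h(y_1)+\delta\,i(m-i)\mathbf 1.$$

Then $c_i\in D$, and $\tfrac12(c_{i-1}+c_{i+1})+\delta\mathbf 1=c_i$ for $0<i<m$. Fix $z_0=c_0$ and $z_m=c_m$. By (5), the continuous map

$$(z_i)_{0<i<m}\longmapsto\Big(R\big(\tfrac12(z_{i-1}+z_{i+1})\big)\Big)_{0<i<m}$$

sends the nonempty compact convex set $\prod_{0<i<m}\{z\in D\mid z\le c_i\}$ into itself. By Brouwer's theorem it has a fixed point. This gives points $\eta_0=y_0,\eta_1,\dots,\eta_m=y_1$ of $Z$ with

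$$h(\eta_i)\le\tfrac12\big(h(\eta_{i-1})+h(\eta_{i+1})\big)+\delta\mathbf 1\qquad(0<i<m).$$

In other words, each sequence $i\mapsto h_j(\eta_i)+\delta i^2$ is convex.

*Step 2. Passage to the limit.*

Define $\gamma_{h,m}(t)=\eta_{\lfloor mt\rfloor}$. Direct the pairs $(h,m)$ by inclusion of the lists and by the size of $m$. By Tychonoff's theorem, a subnet converges pointwise to a map $\gamma\colon[0,1]\to Z$ with $\gamma(0)=y_0$ and $\gamma(1)=y_1$.

Each $g\in\mathcal C$ is continuous and eventually belongs to the list. For $t_1<t_2<t_3$, write the discrete convexity inequality at the indices $\lfloor mt_1\rfloor$, $\lfloor mt_2\rfloor$, $\lfloor mt_3\rfloor$, and pass to the limit. Since $\delta m^2\to0$, it follows that $g\circ\gamma$ is convex.

*Step 3. Continuity.*

A finite convex function on $[0,1]$ is upper semi-continuous. So every cluster point $y$ of $\gamma(t)$, as $t\to t_0$, satisfies $f(x,y)\le f(x,\gamma(t_0))$ for all $x$. By assumption, $y=\gamma(t_0)$. Since $Z$ is compact, $\gamma$ is continuous at $t_0$. ∎

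*Proof of Theorem 3.4.* If the set of payoff functions is affinely independent, then so is $K$, because $\Lambda$ is affine and injective. In that case $K$ is finite and its components are points. This justifies the sufficient condition in the statement.

Let $\mu$ be a lottery, and let $F\subseteq\mathcal C$ be a finite set containing $q$. Theorem 4.1 gives a cell $M$ and a lottery $\nu$ on $M$ with $\nu(g)\le\mu(g)$ for $g\in F$. By Theorem 4.3, $K$ has at most $N$ components.

Group the atoms of $\nu$ according to the component containing their image under $u$. Since each component is convex, each group can be replaced by one point of $M$, carrying the total weight of the group, without changing $\nu(u)$. We obtain a lottery $\nu_F$ with at most $N$ atoms and with $\nu_F(g)\le\mu(g)$ for $g\in F$. Lemma 1, applied to the net $(\nu_F)$, gives the required lottery. ∎

*Proof of Theorem 3.5.*

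*Step 1. No inf-compact $p\in\mathcal C$ has two wells on $Y$.*

Suppose that $p$ has two wells at level $\tau$. The differentials of the $f(x,\cdot)$ span each cotangent space. By compactness, there are nonnegative $g_1,\dots,g_n\in\mathcal C$ whose differentials span it at every point of $\{p\le\tau\}$. Put $p_s=p+\sum_js_jg_j$.

The pairs $(s,y)$ with $p(y)<\tau$ and $dp_s(y)=0$ form a $C^1$ manifold of dimension $n$. Sard's theorem, applied to its projection onto the variable $s$, shows that for almost every $s$ all critical points of $p_s$ in $\{p<\tau\}$ are nondegenerate. Choose such an $s$ with small positive coordinates. By Remark 2, $p_s$ has a local minimum $y$ with positive definite Hessian, and there is $y'$ with $p_s(y')<p_s(y)$.

In a chart around $y$, consider the linear map

$$J(g)=\big(\nabla g(y),\ \nabla^2g(y),\ g(y')-g(y)\big).$$

It vanishes on constants and takes values in a space of dimension $(d+1)(d+2)/2$. By Carathéodory's theorem for cones, the nonzero vector $J(p_s)$ is a nonnegative combination of at most that many vectors $J(f(x,\cdot))$. The corresponding mixture has a non-global local minimum at $y$, a contradiction.

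By Theorem 4.3 there is now no hollow cell of rank $1$, and by assumption there is none of higher rank. So $f$ is convexlike by Theorem 4.2, and Theorem 3.3 applies.

*Step 2. Critical points are global minima.*

Let $y$ be a critical point of a mixture $g$, and suppose that $c=g(y)-g(y')>0$ for some $y'$. Take a path $\gamma$ from $y$ to $y'$ as in Theorem 3.3(iii). In a chart around $y$, put $\rho(t)=|\gamma(t)-y|$. As $t\downarrow0$,

$$ct\le g(y)-g(\gamma(t))=o(\rho(t)).$$

Hence $\rho(t)>0$ and $t/\rho(t)\to0$. Let $v$ be a cluster point of the unit vectors $(\gamma(t)-y)/\rho(t)$. For every $x$,

$$f(x,\gamma(t))-f(x,y)\le t\big(f(x,y')-f(x,y)\big).$$

Dividing by $\rho(t)$ and passing to the limit, we find that every $f(x,\cdot)$ has nonpositive derivative along $v$. This contradicts the assumption.

Finally, some $f(x,\cdot)$ is nonconstant. If $Y$ were compact, a maximum point of this function would be a critical point that is not a global minimum. ∎
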